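# A Short Analysis of Stability and Generalization for an Unsupervised Feature Selection Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Cheng [2021] state a uniform stability theorem for a top-$k$ feature selector and deduce a generalization bound from it. Their proof treats the selector loss as convex in the feature scores. We show that this premise can fail, and that the stability theorem is false under its three stated assumptions alone. With the premise made explicit, and required only on one line segment, we obtain their bound from two identities for the squared norm and one scalar inequality. The premise holds automatically whenever deleting a sample leaves the selected features unchanged. We then give a short direct proof of the generalization theorem of their main text. This proof needs no added hypothesis, uses only one of the three assumptions, and removes the regularization parameter from the rate.

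## 1 Introduction

Unsupervised feature selection looks for a few coordinates from which the data can be reconstructed. The algorithm of Wu and Cheng [2021] assigns a score to each coordinate and keeps the $k$ highest. It is trained on the reconstruction error of the kept coordinates plus $\lambda_1$ times that of all scored coordinates. Their Theorem 1 asserts uniform stability at the rate
$$\mathcal O\Big(\frac1{n\min\{\sqrt{\lambda_1},\lambda_1\}}+\frac1n\Big),$$
and their Theorem 2 bounds the generalization gap by $\sqrt{n\ln(1/\delta)}$ times this rate. The proof goes through five lemmas, Bregman divergences, and directional derivatives.

One of those lemmas, Lemma D, relies on the selector loss being convex in the scores. Keeping the $k$ largest scores does not preserve convexity, and no other argument can close this gap. We therefore cannot prove their Theorem 1 as literally stated. We prove the following instead.

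- **Stability, with the original constants.** Under a weak form of the convexity that the original proof uses, we derive the stability bound without auxiliary lemmas or derivatives (Theorem 1).
- **Generalization, with no added hypothesis.** We prove the rate $\mathcal O(\sqrt{\ln(1/\delta)/n})$ from their Assumption 2 and their boundedness conditions (Theorem 2). This implies the generalization theorem of their main text.
- **A counterexample.** For every $\lambda_1>0$, their three assumptions can hold for all samples, with constants independent of $n$, while one deletion changes the loss by a fixed amount (Proposition 1).

Sections 2 and 3 cover earlier work and notation. Section 4 states the results, Section 5 discusses the convexity premise, and Sections 6 and 7 give the proofs. A label such as WC-(14) refers to an equation in the supplementary material of Wu and Cheng [2021].

## 2 Related work

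**Stability of regularized minimizers.** Comparing two minimizers with points on the segment between them is a device of Bousquet and Elisseeff [2002]. Its strongly convex form appears in Shalev-Shwartz et al. [2010]. Wu and Cheng use such a comparison for an auxiliary proposition, but not for their stability theorem. Our proof of Theorem 1 is an application of this classical device. It applies directly because their Assumption 3 reduces to an inequality between two sums of squares.

**Auxiliary losses as regularizers.** The representative-set assumptions come from Liu et al. [2017] and Le et al. [2018], and are also used by Jarrett and van der Schaar [2020]. These are the closest stability results, but they concern convex losses and involve no top-$k$ operation. We know of no other proof or earlier correction of the theorems of Wu and Cheng.

**Reconstruction error and unstable selection.** Writing a squared reconstruction error as a Frobenius inner product is standard in the analysis of PCA [Shawe-Taylor et al., 2005; Maurer and Pontil, 2010]. For Theorem 2 we apply this idea to the coefficients supplied by Assumption 2. Competition between different supports or minimizers is a known cause of instability [Xu et al., 2010; Rubinstein and Simma, 2010]. Proposition 1 shows that the assumptions of Wu and Cheng do not exclude it.

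## 3 Notations and preliminary

Samples are row vectors in a set $\mathcal X\subset\mathbb R^m$ on which $\|x\|\le\kappa_1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The training sample is $S=(x_1,\dots,x_n)$ with $n\ge2$. In probabilistic statements, its entries are drawn independently from a distribution $\mathrm P$ on $\mathcal X$.

A *scorer* is a nonnegative diagonal $m\times m$ matrix $\Theta$. This is the range of both parametrizations, $|\mathrm W_{\mathrm I}|$ and $\mathrm W_{\mathrm I}^2$, used by Wu and Cheng. The *selector* $\widehat\Theta=\Theta^{\max_k}$ keeps the $k$ largest diagonal entries and sets the rest to zero, with ties broken by index. Let $W=\mathrm W_{\mathrm E}\mathrm W_{\mathrm D}$ be the product of the linear encoder and decoder, and put
$$\ell(\Theta,x)=\|x-x\Theta W\|^2 .$$
The scorer loss is $\ell(\Theta,x)$ and the selector loss is $\ell(\widehat\Theta,x)$. Expanding squares gives
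$$\ell\big((1-t)\Theta+t\Theta',x\big)=(1-t)\ell(\Theta,x)+t\ell(\Theta',x)-t(1-t)\|x(\Theta-\Theta')W\|^2,\tag{1}$$
$$\ell(\Theta,x)-\ell(\Theta',x)=\big\langle x(\Theta-\Theta')W,\ x(\Theta+\Theta')W-2x\big\rangle.\tag{2}$$

The proof of Theorem 2 uses one known inequality.

**Theorem A** (McDiarmid [1989]). *Let $f$ be a measurable function of $n$ independent random variables. Suppose that changing any one argument changes $f$ by at most $c$. Then, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f\le\mathbb Ef+c\sqrt{n\ln(1/\delta)/2}.$$

## 4 Algorithmic stability and generalization

**Formalization.** Fix $\lambda_1>0$ and an index $j$. Define
$$h(\Theta,x)=\ell(\widehat\Theta,x)+\lambda_1\ell(\Theta,x),\qquad F(\Theta)=\sum_{i=1}^nh(\Theta,x_i),\qquad G(\Theta)=\sum_{i\ne j}h(\Theta,x_i).$$
Let the scorers $\Phi$ and $\Psi$ minimize $F$ and $G$, respectively. These are $\Phi_*$ and $\Phi_*^{\setminus j}$ in the original notation. As in the original analysis, $W$ is held fixed and is common to both problems. Set
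$$\Phi_t=(1-t)\Phi+t\Psi,\qquad D=(\Phi-\Psi)W,\qquad\kappa_5=\|D\|,$$
$$\sigma^{\rm selec}=\kappa_1\|(\widehat\Phi+\widehat\Psi)W\|+2\kappa_1,\qquad\sigma^{\rm score}=\kappa_1\|(\Phi+\Psi)W\|+2\kappa_1 .$$
Following Wu and Cheng, the $\mathcal O$ notation treats the $\kappa$'s, the $\sigma$'s, and the number $u$ below as bounded.

If $0\le\Theta\le\Theta'$ are diagonal, then $\Theta=C\Theta'$ for a diagonal contraction $C$, so $\|\Theta W\|\le\|\Theta'W\|$. This gives two inequalities, which we need only to compare constants:
$$\sigma^{\rm selec}\le\sigma^{\rm score},\qquad\|I-\widehat\Phi W\|\le\sigma^{\rm selec}/\kappa_1.\tag{3}$$

**Assumptions.** The first three are those of Wu and Cheng.

**Assumption 1.** *For all $x\in\mathcal X$, $\ \|x(\widehat\Phi-\widehat\Psi)W\|\le\kappa_2\|xD\|$.*

**Assumption 2.** *There are $z_1,\dots,z_u\in S$ such that every $x\in\mathcal X$ can be written as $x=\sum_{i=1}^u\alpha_iz_i+\eta$ with $\|\alpha\|\le\kappa_4$ and $\|\eta\|\le\kappa_3/n$.*

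**Assumption 3.** *Let $\Gamma_t(x)=\ell(\Phi,x)-\ell(\Phi_t,x)+\ell(\Psi,x)-\ell(\Phi_{1-t},x)$. For all $t\in[0,1]$,*
$$\frac1u\sum_{i=1}^u\Gamma_t(z_i)\le\frac1{n-1}\sum_{i\ne j}\Gamma_t(x_i).$$

The fourth is the convexity asserted in the proof of their Lemma D, restricted to one segment.

**Assumption 4.** *For all $x\in S$ and $t\in[0,1]$, $\ \ell(\widehat{\Phi_t},x)\le(1-t)\ell(\widehat\Phi,x)+t\ell(\widehat\Psi,x)$.*

Without it, there is no stability bound that tends to zero.

**Proposition 1.** *Let $m=4$, $k=1$, and $\lambda_1>0$, and put $\gamma=\lambda_1/(4\lambda_1+5)^2$. There is a matrix $W$ with the following property. For every sufficiently large $n\equiv2\pmod3$, there is a two-point set $\mathcal X$ such that:*

1. *Assumptions 1–3 hold for every $S\in\mathcal X^n$, every $j$, and every choice of minimizers. The number $u$, the $\kappa$'s, and the $\sigma$'s are bounded independently of $n$.*
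2. *For some $S$ and $j$, every choice of minimizers satisfies $\ell(\widehat\Phi,x)-\ell(\widehat\Psi,x)\ge\gamma/2$ for all $x\in\mathcal X$.*

*If Assumption 2 is required only for samples containing both points, then $\mathcal X$ can also be chosen independently of $n$.*

**Uniform stability.** Put
$$a=\frac{u\kappa_4^2\,(\kappa_2\sigma^{\rm selec}+\lambda_1\sigma^{\rm score})}{2\lambda_1(n-1)},\qquad b=\frac{\kappa_3\kappa_5}{n}.$$

**Theorem 1** (Uniform Stability). *Under Assumptions 1–4,*
$$\sup_{x\in\mathcal X}\big|\ell(\widehat\Phi,x)-\ell(\widehat\Psi,x)\big|\le\kappa_2\sigma^{\rm selec}\Big(\frac{a+\sqrt{a(a+4b)}}2+b\Big).\tag{4}$$
*The right-hand side is at most $\kappa_2\sigma^{\rm selec}(a+2b)=\mathcal O\big(\frac1{n\lambda_1}+\frac1n\big)$.*

Since $\min\{\sqrt{\lambda_1},\lambda_1\}\le\lambda_1$, this gives the published rate. No constant is lost: the bracket in (4) equals the right-hand side of WC-(21), which the original proof then weakens to WC-(14).

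To recover WC-(14) itself, let $v=u(\kappa_2+\lambda_1)$ and $c=\kappa_4^2\sigma^{\rm score}/(2\lambda_1(n-1))$. The last line of the original proof tacitly uses $\kappa_4^2\sigma^{\rm score}\ge1$, which can be arranged by enlarging $\kappa_4$. Under this normalization $4b\le8c\lambda_1\kappa_3\kappa_5$, and $a\le cv$ by (3). Hence (4) is at most
$$\kappa_2\sigma^{\rm selec}\Big(\frac c2\Big(v+\sqrt{v(v+8\lambda_1\kappa_3\kappa_5)}\Big)+\frac{\kappa_3\kappa_5}{n-1}\Big),$$
which is WC-(14).

**Generalization error bound.** Let $L=\mathbb E_{x\sim\mathrm P}\,\ell(\widehat\Phi,x)$ and $L_{emp}=\frac1n\sum_i\ell(\widehat\Phi,x_i)$. Like Wu and Cheng, we assume that $\ell(\widehat\Phi,x)\le B$ for all $S$ and all $x\in\mathcal X$. (They reuse the symbol $\kappa_5$ for $B$.) Let $\rho$ bound $\|I-\widehat\Phi W\|$ over all $S$. This is not a new requirement, because by (3) any bound on $\sigma^{\rm selec}/\kappa_1$ will do.

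**Theorem 2** (Generalization Error). *Suppose that Assumption 2 holds for at least one sample in $\mathcal X^n$, and put $e=\rho\kappa_3/n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|L-L_{emp}|\le Bu\kappa_4^2\,\frac{1+\sqrt{\ln(1/\delta)}}{\sqrt n}+4\sqrt B\,e+2e^2.\tag{5}$$

For $\delta$ bounded away from $1$, the bound is $\mathcal O(\sqrt{\ln(1/\delta)/n})$. This is the rate in Theorem 2 of Wu and Cheng with its $\lambda_1$ term removed. The proof does not use optimality. It therefore also covers approximate minimizers and a matrix $W$ trained on $S$, provided the bounds $B$ and $\rho$ hold.

## 5 Detail of Assumption 4

**It holds when the selected features agree.** Suppose that $\Phi$ and $\Psi$ select the same index set $K$. Selecting $K$ is described by weak or strict inequalities between the scores inside and outside $K$. Convex combinations preserve these inequalities. Thus $\widehat{\Phi_t}=(1-t)\widehat\Phi+t\widehat\Psi$, and Assumption 4 follows from (1). So, under the original three assumptions alone, *either (4) holds or deleting $x_j$ changes the set of selected features.*

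**Its role in the explicit generalization bounds.** The supplement also states two explicit bounds, WC-(22) and WC-(23). The second concerns the leave-one-out error $L_{loo}$, which averages over $j$ the loss at $x_j$ of the selector trained without $x_j$. Both come from Theorem 12 of Bousquet and Elisseeff [2002]. That theorem says that a symmetric algorithm with uniform stability $\beta$ and loss in $[0,B]$ satisfies each of
$$L-L_{emp}\le2\beta+(4n\beta+B)\sqrt{\tfrac{\ln(1/\delta)}{2n}},\qquad L-L_{loo}\le\beta+(4n\beta+B)\sqrt{\tfrac{\ln(1/\delta)}{2n}}$$
with probability at least $1-\delta$.

If Assumptions 1–4 hold for all $S$ and $j$ with common constants, Theorem 1 lets us take $\beta$ from WC-(14), and both explicit bounds follow. Without Assumption 4, (5) replaces WC-(22), with different constants. The bound WC-(23) can then fail, as shown at the end of Section 7.

## 6 Proofs of Theorems 1 and 2

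### 6.1 Proof of Theorem 1

Let
$$M=\sup_{x\in\mathcal X}\|xD\|<\infty,\qquad Q=\sum_{i\ne j}\|x_iD\|^2.$$
By (2), Cauchy–Schwarz, and Assumption 1, every $x\in\mathcal X$ satisfies
$$|\ell(\widehat\Phi,x)-\ell(\widehat\Psi,x)|\le\kappa_2\sigma^{\rm selec}M,\qquad|\ell(\Phi,x)-\ell(\Psi,x)|\le\sigma^{\rm score}M.\tag{6}$$
We bound each of $M$ and $Q$ in terms of the other.

By (1), $\Gamma_t(x)=2t(1-t)\|xD\|^2$. Assumption 3 therefore says exactly that $\sum_i\|z_iD\|^2\le uQ/(n-1)$. Assumption 2 and Cauchy–Schwarz now give
$$M\le\kappa_4\sqrt{uQ/(n-1)}+b.\tag{7}$$

By (1) and Assumption 4, for $H\in\{F,G\}$ and $0<t<1$,
$$H(\Phi_t)\le(1-t)H(\Phi)+tH(\Psi)-\lambda_1t(1-t)Q.$$
Since $F(\Phi)\le F(\Phi_t)$ and $G(\Psi)\le G(\Phi_t)$, it follows that
$$\lambda_1(1-t)Q\le F(\Psi)-F(\Phi),\qquad\lambda_1tQ\le G(\Phi)-G(\Psi).$$
Let $t\to0$ in the first inequality and $t\to1$ in the second, and add them. Only the terms for $x_j$ remain, so by (6),
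$$2\lambda_1Q\le h(\Psi,x_j)-h(\Phi,x_j)\le(\kappa_2\sigma^{\rm selec}+\lambda_1\sigma^{\rm score})M.\tag{8}$$

Together, (7) and (8) give $M\le\sqrt{aM}+b$, and hence $\sqrt M\le\frac12(\sqrt a+\sqrt{a+4b})$. Squaring and using (6) proves (4). The last claim follows from $\sqrt{a(a+4b)}\le a+2b$. $\square$

### 6.2 Proof of Theorem 2

Before drawing $S$, fix points $z_1,\dots,z_u\in\mathcal X$ that represent $\mathcal X$ as in Assumption 2. Let $Z$ be the matrix with these rows. Let $\pi(x)$ be the point nearest to $x$ in the compact convex set $\{\alpha Z:\|\alpha\|\le\kappa_4\}$. Put $\alpha(x)=\pi(x)Z^+$, where $Z^+$ is the pseudoinverse. Then $\alpha$ is continuous, and on $\mathcal X$,
$$\|\alpha(x)\|\le\kappa_4,\qquad\|x-\alpha(x)Z\|\le\kappa_3/n.$$
Define
$$Y(x)=\alpha(x)^{\mathrm T}\alpha(x),\qquad\xi=\Big\|\mathbb EY-\frac1n\sum_{i=1}^nY(x_i)\Big\|_{\mathrm F}.$$
Since $\|Y(x)\|_{\mathrm F}\le\kappa_4^2$, independence gives $\mathbb E\xi\le(\mathbb E\xi^2)^{1/2}\le\kappa_4^2/\sqrt n$. Since also $\langle Y(x),Y(x')\rangle_{\mathrm F}\ge0$, replacing one sample changes $\xi$ by at most $\sqrt2\kappa_4^2/n$. By Theorem A, with probability at least $1-\delta$,
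$$\xi\le\kappa_4^2\big(1+\sqrt{\ln(1/\delta)}\big)/\sqrt n.\tag{9}$$

Now let $R=I-\widehat\Phi W$ and $A=ZRR^{\mathrm T}Z^{\mathrm T}$. Then
$$\ell(\widehat\Phi,x)=\|xR\|^2,\qquad\langle Y(x),A\rangle_{\mathrm F}=\|\alpha(x)ZR\|^2,\qquad\|A\|_{\mathrm F}\le\sum_{i=1}^u\|z_iR\|^2\le uB.$$
The vectors $xR$ and $\alpha(x)ZR$ are at distance at most $e$, and $\|xR\|\le\sqrt B$. Their squared norms therefore differ by at most $e(2\sqrt B+e)$. Averaging over $\mathrm P$ and over $S$, and applying Cauchy–Schwarz, gives for every $S$
$$|L-L_{emp}|\le uB\,\xi+2e(2\sqrt B+e).$$
Inserting (9) proves (5). $\square$

## 7 Proof of Proposition 1

We make two features nearly tie in the total objective while their selector losses stay apart.

**Construction.** Put
$$\tau=\frac1{4\lambda_1+5},\qquad s_0=\frac{\sqrt{7+\tau}}2,\qquad\omega=\frac{4s_0}{2+\tau},\qquad W=\begin{pmatrix}0&0&0&\omega\\0&2&1&0\\0&0&1&0\\0&0&0&0\end{pmatrix}.$$
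Then $\tau<1/5$, $\omega>2$, and $\gamma=\lambda_1\tau^2<\tau/4$. For $0<\varepsilon\le\gamma/12$, let $\mathcal X$ consist of two points $(1,1,1,s)$: the *high* point with $s=s_0+2\varepsilon$, and the *low* point with $s=s_0-\varepsilon$. Using $s_0/\omega=\frac12+\frac\tau4$, we find that every $s\in[s_0-\varepsilon,s_0+2\varepsilon]$ satisfies
$$0<s<1.4,\qquad\frac12<\frac s\omega<\frac{1+\tau}2,\qquad s^2-s_0^2\le6\varepsilon\le\frac\gamma2.\tag{10}$$

For $\Theta=\mathrm{Diag}(p,q,r,w)$ and $x=(1,1,1,s)$, we have $x\Theta W=(0,2q,q+r,\omega p)$. Thus
$$\ell(\Theta,x)=1+(1-2q)^2+(1-q-r)^2+(s-\omega p)^2,$$
$$\ell(\widehat\Theta,x)=\begin{cases}3+(s-\omega p)^2&\text{if feature 1 is selected},\\1+(1-2q)^2+(1-q)^2+s^2&\text{if feature 2 is selected},\\2+(1-r)^2+s^2&\text{if feature 3 is selected},\\3+s^2&\text{if feature 4 is selected}.\end{cases}$$

**The minimizers.** Consider a sample with mean $\bar x=(1,1,1,\bar s)$. Its average objective is $h(\Theta,\bar x)$ plus $(1+\lambda_1)$ times the empirical variance of $s$. It therefore suffices to minimize $J=h(\Theta,\bar x)-\lambda_1$. Completing the square gives
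$$(1+\lambda_1)(1-2q)^2+(1-q)^2=\frac1\tau\Big(q-\frac{1+\tau}2\Big)^2+2-s_0^2.\tag{11}$$
There are three cases.

- If feature 1 is selected, then $J\ge3$. Equality holds exactly when $(p,q,r)=(\bar s/\omega,\frac12,\frac12)$.
- If feature 2 is selected, then $J\ge3+\bar s^2-s_0^2$. Equality holds exactly when $(p,q,r)=(\bar s/\omega,\frac{1+\tau}2,\frac{1-\tau}2)$.
- Otherwise, $J\ge2+\bar s^2>3+\bar s^2-s_0^2$.

By (10), the two triples, completed with $w=0$, do select features 1 and 2 respectively. Hence every minimizer selects feature 1 if $\bar s>s_0$, and feature 2 if $\bar s<s_0$. By (10) and (11), its selector loss at $x\in\mathcal X$ is
$$\begin{cases}3+(s-\bar s)^2\in[3,\,3+9\varepsilon^2]&\text{if }\bar s>s_0,\\3-\gamma+s^2-s_0^2\le3-\gamma/2&\text{if }\bar s<s_0.\end{cases}\tag{12}$$

**Instability.** A sample of size $N$ with $N_+$ high points has $\bar s-s_0=\varepsilon(3N_+-N)/N$. When $n\equiv2\pmod3$, this is nonzero for $N\in\{n,n-1\}$, so (12) covers every relevant sample.

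Take $S$ with $(n+1)/3$ high points, and let $x_j$ be one of them. Deleting $x_j$ changes $3N_+-N$ from $1$ to $-1$. Claim 2 now follows from (12).

**The assumptions.** Let $S$ and $j$ be arbitrary.

For Assumption 1, if both minimizers select feature 1, then $x(\widehat\Phi-\widehat\Psi)W=xD$. If both select feature 2, then $x(\widehat\Phi-\widehat\Psi)W=0$. Otherwise the second coordinate of $xD$ is $\pm\tau$, while
$$\|x(\widehat\Phi-\widehat\Psi)W\|^2\le5\Big(\frac{1+\tau}2\Big)^2+1.4^2<4.$$
So $\kappa_2=2/\tau$ works in every case.

For Assumption 2, take $\varepsilon=1/n$ with $n\ge12/\gamma$. Any one point of $S$ then represents $\mathcal X$, with $u=\kappa_4=1$ and $\kappa_3=3$. For the version with $\mathcal X$ independent of $n$, take $\varepsilon=\gamma/12$ and use both points, with $u=2$, $\kappa_4=1$, and $\eta=0$.

Assumption 3 holds with equality, because $\Gamma_t(x)=2t(1-t)\|xD\|^2$ and $xD$ is the same for both points of $\mathcal X$.

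Finally, we may take $\kappa_1=\sqrt5$. Every minimizer has $p,q,r\in[0,1]$, and the last row of $W$ is zero. Hence $\kappa_5\le\|W\|$, and both $\sigma$'s are at most $2\kappa_1(\|W\|+1)$. This proves claim 1. $\square$

**Consequence for the leave-one-out bound.** Take $\varepsilon=1/n$ and give the high point probability $1/3$. The value $(n+1)/3$ is a mode of the binomial variable $N_+$, so it has probability at least $1/(n+1)$. On this event, more than a third of the deletions switch the selected feature, and (12) gives
$$L-L_{loo}\ge\gamma/6-9/n^2.$$
With $\delta=1/(2n)$, WC-(23) would bound this difference by $\mathcal O(\sqrt{\ln n/n})$ outside an event of probability at most $1/(2n)$. This is impossible for large $n$.

## 8 Conclusion

The stability bound of Wu and Cheng requires a condition beyond their three assumptions. Given the convexity their proof uses, and in particular whenever the selected features do not change, the bound reduces to the inequality $M\le\sqrt{aM}+b$. Their generalization rate holds without that condition and without its $\lambda_1$ term, because it follows from the concentration of a single second-moment matrix.
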